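\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\age}{\Delta}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\begin{document}
\title{Status Updates Through Multicast Networks with Queues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source multicasts status updates to $n$ nodes through first-come first-served queues and cannot cancel an update once it is sent. We find the minimum average age of information as $n\to\infty$, together with stopping rules that attain it. The network is a tree with finitely many path types in which every link serves $o(n)$ nodes. Service times are independent and continuous, are supported on half-lines, and have a finite moment of order above two. We show that no schedule, even one that knows all future service times, asymptotically beats the best periodic schedule. The earliest $k$ rule, with a suitable threshold and a fixed window of outstanding updates, attains this limit. Above a critical value of $k/n$ it becomes asymptotically periodic, and below that value its age is infinite. For identical direct links with shifted exponential service, the best threshold is about $0.778n$, whatever the rate and the shift. For identical direct links that also have a finite fourth moment, we give a weighted rule that is asymptotically optimal although it uses no clock and no tuning parameter. Finally, for $n\ge2$ identical direct links with any finite nonzero variance, the age is infinite for $k=1$ and of order $n/k$ for $2\le k\le n/2$.
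\end{abstract}

\section{Introduction}

Vehicles, sensors and replicated databases often report one changing state to many recipients. How current a recipient's copy is can be measured by the age of information \cite{Kaul}. If the newest update it holds at time $t$ carries the time stamp $u(t)$, its age is $t-u(t)$.

Zhong, Soljanin and Yates \cite{ZSY} asked how long a multicast source should wait between updates. They proposed the \emph{earliest $k$} rule, which starts a new update once $k$ of the $n$ nodes have acknowledged the current one. For shifted exponential delays they found the best $k$ and showed that the age stays bounded as $n$ grows. Later work treats priority groups \cite{ZYS}, multihop trees and multiple streams \cite{BSU1,BSU2}, deadlines \cite{LZC} and rateless codes \cite{LLW}. In these models a late transmission is discarded, so it never delays the updates behind it.

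A packet that has entered a router buffer or a reliable connection usually cannot be recalled. This case, in which new updates queue behind old ones, was left as future work in \cite{ZSY}. The renewal analysis of \cite{ZSY} does not extend to it. A node that falls behind carries its backlog into later rounds, and the $n$ backlogs interact through the order statistic that triggers each update. Even stability is in question, because the source ignores its slowest nodes.

The known results on queues concern simpler settings. For one node and one link, the optimal use of acknowledgements is given in \cite{Sun}. Without feedback, the D/M/1 age was optimized in \cite{Kaul}, and periodic updates are best among renewal inputs to a single queue \cite{Talak}. For multicast trees, Chaintreau, Baccelli and Diot \cite{CBD} showed that a window protocol that waits for every node can have throughput of order $1/\log n$.

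In this work we solve the queued problem for large $n$, for trees that satisfy assumptions (A1)--(A3) below. These allow multihop paths and unequal nodes. Theorem~\ref{thm:lower} shows that the best periodic age is an asymptotic lower bound for all schedules, causal or not. Theorem~\ref{thm:earliest} gives the limiting age of the earliest $k$ rule and locates its stability threshold. It follows that a suitable threshold and window attain the lower bound.

We then specialize to identical direct links, the topology of \cite{ZSY}. There the optimal period has a description that does not involve the service distribution: on average, an update has one half of a predecessor in its busy period. The source can enforce this condition by counting acknowledgements with integer weights. Theorem~\ref{thm:weighted} shows that this single rule is asymptotically optimal for every distribution that satisfies (A3) and has a finite fourth moment. Theorem~\ref{thm:finite} bounds the earliest $k$ age at every finite $n$, assuming only a finite nonzero variance. In particular, $k=1$, which is the best threshold for exponential links with cancellation \cite{ZSY}, gives infinite age with queues.

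Several of our tools are borrowed. We use the path formula for queues in series \cite{GW,CBD} and Kingman's method of squaring the waiting time recursion \cite{Kingman}. For a direct link, the $n=\infty$ version of earliest $k$ is the sequential quantile rule of appointment scheduling \cite{KKM}. We prove periodicity by comparing a schedule with its own shift, which is a discrete form of the sliding method \cite{BN}. The comparison for the weighted rule resembles the one used for particle systems with selection \cite{DR}.

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:analysis} contains the results and proofs. Sec.~\ref{sec:eval} evaluates the formulas for exponential links. Sec.~\ref{sec:conclusion} lists what remains open.

\section{System Model and Metric}\label{sec:model}

The network is a tree rooted at the source, and its $n$ leaves are the nodes. Each link is a first-come first-served (FCFS) queue with one server and an unlimited buffer, initially empty. An update that completes service on a link is copied to all links directly below it. Service times are independent over links and updates, and identically distributed on each link. The \emph{type} of a node is the list of service distributions along its path. Except in Sec.~\ref{sec:finite}, we consider a sequence of networks with $n\to\infty$ such that:
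\begin{itemize}
\item[(A1)] The types form a fixed finite set, and the fraction of nodes of each type has a positive limit.
\item[(A2)] Each link serves at most $\theta_n n$ nodes, where $\theta_n\to0$.
\item[(A3)] Each service distribution has a continuous CDF, a support of the form $[c,\infty)$ with its own $c\ge0$, and a finite moment of some order $p>2$.
\end{itemize}
Let $\mu$ be the largest mean service time of any link. The \emph{star} is the network of $n$ direct links with a common service distribution, that of a random variable $X$.

A \emph{schedule} is a sequence $0=T_0\le T_1\le\cdots$. Update $j$ is stamped and sent at time $T_j$ and reaches node $i$ at time $D_{ij}$. We write $Y_j=T_j-T_{j-1}$ and $S_{ij}=D_{ij}-T_j$. A bar, or the symbol $\avg$, denotes an average over the $n$ nodes. Let $u_i(t)$ be the newest time stamp at node $i$, with $u_i(t)=0$ before the first delivery, and let $\age_i(t)=t-u_i(t)$. The average age is
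\begin{equation}
\age=\limsup_{t\to\infty}\frac1t\int_0^t\bar\age(s)\,ds .
\end{equation}
The statement $\age\to a$ means that for every $\epsilon>0$ and all large $n$, we have $|\age-a|\le\epsilon$ with probability one.

Nodes acknowledge deliveries instantly. We study two stopping rules.

\emph{Earliest $k$.} Fix a window $w\ge1$. The first $w$ updates are sent at time $0$, and update $j\ge w$ is sent when $k$ nodes have acknowledged update $j-w$. The age is denoted by $\age_{(k)}$. The rule of \cite{ZSY} has $w=1$, and we always take $w=1$ on the star. Larger windows serve to fill long paths.

\emph{Weighted stopping.} Every node starts with weight $1$. The source sends a new update as soon as the nodes that have not acknowledged the current one have total weight at most $n/2$. Each of these late nodes then gains one unit of weight, and every other weight is reset to $1$. The age is denoted by $\age_{\rm W}$.

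\section{Age Analysis}\label{sec:analysis}

\subsection{Queueing Notation}

Arrange the service times on the path to node $i$ in an array, with one row per link and one column per update. A \emph{staircase} from update $l$ to update $j$ starts at the first link in column $l$ and ends at the last link in column $j$. Each step moves to the next link or to the next update. Let $L_{ij}(m)$ be the largest total service time of a staircase from $j-m$ to $j$. Unrolling the FCFS recursion gives
\begin{equation}\label{eq:path}
D_{ij}=\max_{0\le m\le j}\{T_{j-m}+L_{ij}(m)\}.
\end{equation}
We call the smallest maximizer $m_{ij}$ the \emph{lag}. On the star it counts the updates that precede $j$ in its busy period, so
\begin{equation}\label{eq:lag}
m_{ij}=(m_{i,j-1}+1)\one\{D_{i,j-1}>T_j\}.
\end{equation}

We extend the service times to negative $j$, so that $L_{ij}(m)$ is defined for every $m\ge0$. A sequence indexed by $j$ is \emph{stationary} if it is a fixed function of the service times shifted by $j$. The function may depend on $n$. The ergodic theorem applies to every such sequence. We write w.h.p.\ for ``with probability tending to one as $n\to\infty$.''

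Dropping the index $i$ refers to a node whose type is drawn from the limiting proportions, and we also drop $j$ when only the law matters. Nodes below different links of the source are independent. By (A2), the node average of a bounded function of a node's service times thus has variance $O(\theta_n)$. By truncation, the node average of any integrable function converges in probability to its mean. We refer to this as the law of large numbers (LLN).

The variables $L(m)$ and $L(m)-L(m')$, $m'<m$, have continuous distributions. Indeed, each contains the first-link service time of update $j-m$ as an independent summand.

\begin{lemma}\label{lem:area}
Let $A_j=Y_j^2/2+Y_j\bar S_j$. If $T_j\to\infty$, then
\begin{equation}\label{eq:area}
\age=\limsup_{J\to\infty}\frac1{T_J}\sum_{j=1}^J A_j .
\end{equation}
With probability one, every schedule with $\age<\infty$ satisfies $D_{ij}-T_{j-1}=O(\sqrt{T_j})$ and $\liminf T_j/j\ge\mu$.
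\end{lemma}
\begin{proof}
The age $\age_i(t)$ is the length of the set of $s\in[0,t]$ with $u_i(t)\le s$. For $s\in[T_{j-1},T_j)$, this inequality holds exactly when $t<D_{ij}$. Integrating over $t$ first gives
\begin{equation}\label{eq:sandwich}
\int_0^{T_J}\bar\age\le\sum_{j=1}^JA_j\le\int_0^{\max_iD_{iJ}}\bar\age .
\end{equation}
Suppose that $\age<\infty$. Then $T_j\to\infty$, and
\[
(D_{ij}-T_{j-1})^2/2\le\int_0^{D_{ij}}\age_i=O(D_{ij}).
\]
This gives the square-root bound and $D_{ij}/T_{j-1}\to1$, so \eqref{eq:area} follows from \eqref{eq:sandwich}. The strong law on a link of mean $\mu$ gives $\liminf T_j/j\ge\mu$.

Conversely, suppose that $T_j\to\infty$ and the right side of \eqref{eq:area} is finite. Then $Y_J^2=O(T_J)$, so $T_J/T_{J-1}\to1$, and \eqref{eq:sandwich} gives $\age<\infty$.
\end{proof}

\subsection{Periodic Updates and a Lower Bound}

With period $\tau$, the stationary delay of update $j$ is
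\[
S_{ij}(\tau)=\sup_{m\ge0}\{L_{ij}(m)-m\tau\}.
\]
Let $m_{ij}(\tau)$ be the corresponding lag.

\begin{lemma}\label{lem:moment}
For $\tau>\mu$, $S(\tau)$ has a finite moment of order $p-1$. If a type has a link of mean $\mu$, then for that type $S(\tau)\to\infty$ almost surely as $\tau\downarrow\mu$.
\end{lemma}
\begin{proof}
A staircase over $b$ updates has $b+O(1)$ cells and occupies one interval in each row. The maximal inequality for centered row sums gives $\E L(b-1)\le b\mu+O(\sqrt b)$ for each type. Choose $b$ so that this is less than $b\tau$.

Cut the updates into blocks of length $b$. The value of a staircase is at most the sum of the largest staircase values of the blocks that it meets. Hence $S(\tau)-b\tau$ is at most the supremum of a random walk with negative drift whose steps have a finite $p$-th moment. Such a supremum has a finite moment of order $p-1$ \cite{KW}.

For the second claim, $L(m)$ is at least a sum of $m+1$ service times of mean $\mu$, and a nondegenerate centered random walk is unbounded above.
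\end{proof}

The age of the periodic schedule is
\[
\age_{\rm P}(\tau)=\tau/2+\E S(\tau),\qquad\tau>\mu .
\]
This function is convex and tends to infinity at both ends of its domain. Let $\tau^*$ be a minimizer and let $\age^*=\age_{\rm P}(\tau^*)$.

For $\mu<\tau'<\tau$, the supremum in $S(\tau)$ is attained at some $m\le S(\tau')/(\tau-\tau')$, and the maximizer is almost surely unique. Dominated convergence gives $\age_{\rm P}'(\tau)=1/2-\E m(\tau)$. Therefore
\begin{equation}\label{eq:half}
\E\,m(\tau^*)=\tfrac12,\qquad \E\,L\bigl(m(\tau^*)\bigr)=\age^* .
\end{equation}
The same lags give a bound for every other schedule.

\begin{theorem}\label{thm:lower}
Assume (A1)--(A3). For every $\epsilon>0$ and all large $n$, with probability one, every schedule has $\age\ge\age^*-\epsilon$. The schedule may depend on all past and future service times.
\end{theorem}
\begin{proof}
Let $\tilde m_{ij}=m_{ij}(\tau^*)$ if this is at most $M$, and let $\tilde m_{ij}=0$ otherwise. Put
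\[
\ell=\E\min\{L(\tilde m),M\},\qquad f_r=\Pr[\tilde m>r].
\]
We may assume $\epsilon<\age^*$. By \eqref{eq:half}, we can fix $M$ so that $\ell\ge\age^*-\epsilon/3$. The lag $m(\tau^*)$ is unbounded because the service times are. Hence $\sum_{r<M}f_r=1/2-2\kappa$ for some $\kappa>0$.

Let $\ell'=\ell-\epsilon/3$ and $f_r'=f_r+\kappa/M$. Call $j$ \emph{typical} if
\begin{gather*}
\avg\min\{L_{ij}(\tilde m_{ij}),M\}\ge\ell',\\
\avg\one\{\tilde m_{ij}>r\}\le f_r'\quad\text{for }0\le r<M.
\end{gather*}
This is a stationary event that does not involve the schedule. By the LLN, it fails with a probability $q_n\to0$.

For typical $j\ge M$, taking $m=\tilde m_{ij}$ in \eqref{eq:path} gives
\[
\bar S_j\ge\ell'-\sum_{r<M}f_r'Y_{j-r}.
\]
For all other $j$ we use $\bar S_j\ge0$. Let $B_J$ be the set of these other indices in $[1,J]$. Since $Y_jY_{j-r}\le(Y_j^2+Y_{j-r}^2)/2$ and $\sum_rf_r'=1/2-\kappa$,
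\begin{align*}
\sum_{j=1}^JA_j&\ge\kappa\sum_{j=1}^JY_j^2+\ell'T_J-\ell'\sum_{j\in B_J}Y_j\\
&\ge\ell'T_J-\frac{\ell^2}{4\kappa}|B_J| .
\end{align*}
Almost surely $|B_J|/J\to q_n$. If $\age<\infty$, Lemma~\ref{lem:area} now gives $\age\ge\ell'-\ell^2q_n/(4\kappa\mu)$. This is at least $\age^*-\epsilon$ for large $n$.
\end{proof}

\subsection{Stopping at Earliest $k$}\label{sec:earliest}

Under period $\tau>\mu$, the probability that a node has update $j-w$ when update $j$ is sent is
\[
\psi(\tau)=\Pr[S(\tau)\le w\tau].
\]
This function is nondecreasing and tends to $1$ as $\tau\to\infty$. We show below that it is continuous, and strictly increasing where it is positive. Put
\[
\alpha_c=\lim_{\tau\downarrow\mu}\psi(\tau).
\]
For each $\alpha\in(\alpha_c,1)$ there is then a unique $\tau_\alpha>\mu$ with $\psi(\tau_\alpha)=\alpha$. On the star, $\alpha_c=0$ by Lemma~\ref{lem:moment}.

\begin{theorem}\label{thm:earliest}
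Assume (A1)--(A3), fix $w$, and let $k/n\to\alpha$. If $\alpha_c<\alpha<1$, then
\[
\age_{(k)}\to\age_{\rm P}(\tau_\alpha).
\]
If $\alpha<\alpha_c$, then $\age_{(k)}=\infty$ almost surely for all large $n$.
\end{theorem}

The main task is to exclude persistent oscillation. A short interval leaves large backlogs, and these lengthen the next interval. We first show that the limiting equations have no oscillating solution.

Fix $\mu<\tau_1<\tau_2$ and $C>0$. Let $\K$ be the set of deterministic sequences $t=(t_j)_{j\in\mathbb Z}$, with increments $y_j=t_j-t_{j-1}$, such that
\begin{equation}\label{eq:K}
0\le y_j\le C,\qquad t_j-t_l\ge(j-l)\tau_2-C\quad(l\le j).
\end{equation}
Up to additive constants, $\K$ is compact under coordinatewise convergence. It is also invariant under shifts of the index.

Use $t\in\K$ as the schedule in \eqref{eq:path}, with all $m\ge0$ allowed. Let $V=S(\tau_1)$. Since $L(m)\le V+m\tau_1$, the delay and the lag satisfy
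\begin{equation}\label{eq:dom}
S_j\le V_j+C,\qquad m_j\le U_j:=\frac{V_j+C}{\tau_2-\tau_1}.
\end{equation}
The numbers $\eta_N=\E[(U+1)\one\{U>N\}]$ are positive and tend to zero.

Define $\Psi_j(t)=\Pr[D_{j-w}\le t_j]$. Let $\Psi_j^N$ be the same probability with the maximum in \eqref{eq:path} restricted to $m\le N$. It is a continuous function of finitely many increments, and $|\Psi_j^N-\Psi_j|\le\eta_N$ on $\K$. Thus $\Psi_j$ is continuous on $\K$. In particular, $\psi$ is continuous.

Call $l$ a \emph{$c$-record} of $t$ if $t_l-t_{l'}>(l-l')c$ for all $l'<l$.

\begin{lemma}\label{lem:strict}
Let $t,t'\in\K$ satisfy $t'_l\le t_l$ for all $l\le j$, with $t'_j=t_j$ and $\Psi_j(t')=\Psi_j(t)>0$. Then there is $c<\mu$ such that $t'_l=t_l$ at every $c$-record $l\le j-w$ of $t$.
\end{lemma}
\begin{proof}
Let $R_l$ be the largest value of a staircase from $l$ to $j-w$. Define
\[
\mathcal E=\{t_l+R_l\le t_j\text{ for all }l\le j-w\},
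\]
and define $\mathcal E'\supseteq\mathcal E$ in the same way from $t'$. Condition on a type for which $\Pr[\mathcal E]>0$. Let $X_l$ be the service times of its first link, with support $[c,\infty)$. Suppose that $l\le j-w$ is a $c$-record with $t_l'<t_l$. We show that $\Pr[\mathcal E'\setminus\mathcal E]>0$, which is a contradiction.

For $0<\eta<\min\{1,t_l-t'_l\}$, let $\mathcal G$ be the event that
\[
t_{l'}+X_{l'}+\dots+X_{l-1}\le t_l-\eta\quad\text{for all }l'<l .
\]
By \eqref{eq:K} and the strong law, the inequalities with $l'<l-N$ hold together with positive probability for some $N$, even with $1$ in place of $\eta$. By the record property, the remaining $N$ inequalities hold if $\eta$ is small and $X_{l-N},\dots,X_{l-1}$ are close to $c$. These two events and $\mathcal E$ are decreasing in the service times. Decreasing events of independent variables are positively correlated \cite{Harris}, so $\Pr[\mathcal E\cap\mathcal G]>0$.

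On $\mathcal E\cap\mathcal G$, increase $X_l$ until $t_l+R_l\in(t_j,t_j+\eta)$. Then $\mathcal E$ fails, while $t'_l+R_l<t_j$. A staircase from $l'<l$ that uses the changed cell stays on the first link up to that cell. By $\mathcal G$, its value plus $t_{l'}$ is at most $t_l-\eta+R_l<t_j$. Staircases that avoid the cell are unchanged. Hence $\mathcal E'$ holds.

The required values of $X_l$ form an open interval in $[c,\infty)$, which has positive probability. Fubini's theorem completes the proof.
\end{proof}

Applying Lemma~\ref{lem:strict} to two periodic sequences shows that $\psi$ is strictly increasing where it is positive.

\begin{lemma}\label{lem:rigid}
Let $\alpha\in(\alpha_c,1)$. If $t\in\K$ and $\Psi_j(t)=\alpha$ for all $j$, then $y_j=\tau_\alpha$ for all $j$.
\end{lemma}
\begin{proof}
The solutions form a closed, shift-invariant subset of $\K$. Their increments therefore attain a largest value $y^+$ and a smallest value $y^-$.

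For $c<\mu$, every $t\in\K$ has $c$-records arbitrarily far in the past. Indeed, $t_l-cl\to-\infty$ as $l\to-\infty$, and its earliest maximizer over $l\le l_0$ is a record.

Take a solution with $y_{j+1}=y^+$ and put $t'_l=t_{l+1}-y^+$. Then $t'$ is a solution, $t'\le t$, and $t_j'=t_j$. By Lemma~\ref{lem:strict}, $y_{l+1}=y^+$ at every $c$-record $l\le j-w$. Since $y^+\ge\tau_2>c$, the index $l+1$ is then a record too. By induction, $y_l=y^+$ for all $l\le j-w+1$. The equation at index $j-w+1$ now reads $\psi(y^+)=\alpha$.

Next take a solution with $y_{j+1}=y^-$ and put $t''_l=t_{l+1}-y^-\ge t_l$. Apply Lemma~\ref{lem:strict} with $t''$ as the larger sequence. At every $c$-record $l\le j-w$ of $t''$ we obtain $y_{l+1}=y^-$, while the record property gives $y_{l+1}>c$. Thus $y^->c$, and so every index is a record. Again $y_l=y^-$ for all $l\le j-w+1$. Then \eqref{eq:K} gives $y^-\ge\tau_2$, and $\psi(y^-)=\alpha$.

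Hence $y^-=y^+=\tau_\alpha$.
\end{proof}

The next lemma supplies the second inequality of \eqref{eq:K} for the actual schedule.

\begin{lemma}\label{lem:barrier}
Let $k/n\to\alpha\in(\alpha_c,1)$ and $\mu<\tau_2<\tau_\alpha$. There are a constant $C_0$ and a stationary sequence $Z_j$ with the following properties. We have $Z_j=C_0$ w.h.p., and $Z_j$ has an exponential tail uniformly in large $n$. Any schedule in which at least $k$ nodes have $D_{i,j-w}\le T_j$, for each $j\ge w$, satisfies
\begin{equation}\label{eq:barrier}
T_j-T_l\ge(j-l)\tau_2-Z_j,\qquad0\le l\le j .
\end{equation}
\end{lemma}
\begin{proof}
Choose $\tau_3\in(\tau_2,\tau_\alpha)$. Since $\psi(\tau_3)<\alpha$, there is $M\ge w$ such that the event
\[
L(m)\le(m+w)\tau_3\quad\text{for all }m\le M-w
\]
has probability less than $\alpha$. Call $j$ \emph{regular} if this event holds for $L_{i,j-w}$ at fewer than $k$ nodes. By the LLN, $j$ is regular w.h.p.

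If $j\ge M$ is regular, then $T_j-T_{j-m}>m\tau_3$ for some $1\le m\le M$. Otherwise, by \eqref{eq:path}, the event would hold at all the nodes with $D_{i,j-w}\le T_j$.

Walk back from $j$ while the current index is at least $l+M$. Take such a jump at a regular index, and take a single step at an irregular one. This gives
\[
T_j-T_l\ge\tau_3\bigl(j-l-M-\nu(l,j]\bigr),
\]
where $\nu$ counts irregular indices. Thus \eqref{eq:barrier} holds with $C_0=M\tau_3$ and
\[
Z_j=C_0+\sup_{m\ge0}\bigl\{\tau_3\,\nu(j-m,j]-(\tau_3-\tau_2)m\bigr\}.
\]

Regularity is independent along each residue class modulo $M+1$. By Hoeffding's inequality, for large $n$ the $m$-th term of the supremum is positive with probability at most $C'e^{-c'm}$, where $C',c'>0$ do not depend on $n$. That term never exceeds $\tau_3m$, which gives the tail bound. Each fixed term is nonpositive w.h.p., so $Z_j=C_0$ w.h.p.
\end{proof}

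\begin{proof}[Proof of Theorem~\ref{thm:earliest}]
Let $\alpha\in(\alpha_c,1)$, write $\tau=\tau_\alpha$, and fix $\mu<\tau_1<\tau_2<\tau$.

\emph{Step 1: stationary bounds.} By \eqref{eq:barrier}, the bounds \eqref{eq:dom} hold for each node with $Z_j$ in place of $C$. Let $V_{(k),j}$ be the $k$-th smallest of the $V_{ij}$. Then
\[
Y_j\le\hat Y_j:=V_{(k),j-w}+Z_{j-w},
\]
and so $A_j\le\hat A_j:=\hat Y_j(\hat Y_j+\bar V_j+Z_j)$.

The fraction of nodes with $V_{ij}>x$ is a sum of independent terms in $[0,\theta_n]$ with total mean at most $C'/x$. For fixed $\beta>0$ and large $x$, the Chernoff bound gives
\begin{equation}\label{eq:chernoff}
\Pr\bigl[\avg\one\{V_{ij}>x\}\ge\beta\bigr]\le\Bigl(\frac{eC'}{\beta x}\Bigr)^{\beta/\theta_n}.
\end{equation}
Taking $\beta=(1-\alpha)/2$ shows that each moment of $\hat Y_j$ is bounded for large $n$. By Lemma~\ref{lem:moment}, $\bar V_j$ has a bounded moment of order $p-1>1$. By H\"older's inequality, $\hat Y_j$ and $\hat A_j$ are uniformly integrable over large $n$.

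By the LLN, we can fix $C\ge C_0$ so that $\hat Y_j\le C$ w.h.p. This determines $\K$.

\emph{Step 2: the limiting equation holds approximately.} Fix $N$. The function $x\mapsto\avg\one\{D_{i,j-w}\le x\}$ crosses the level $k/n$ at $x=T_j$. When $Z_{j-w}\le C$, restricting the lags to $m\le N$ changes this function by at most
\begin{equation}\label{eq:trunc}
\avg\,(U_{i,j-w}+1)\one\{U_{i,j-w}>N\},
\end{equation}
which is at most $2\eta_N$ w.h.p.

The restricted function is a value of the empirical joint CDF of $L(0),\dots,L(N)$. These variables have continuous marginals. The LLN on a finite grid, together with monotonicity, shows that this CDF converges uniformly in probability. Thus w.h.p.\ it is within $\eta_N$ of its limit for all $x$ and all sending times at once. The dependence of the schedule on the service times therefore does not matter.

Since the limit is continuous in $x$, there is a stationary event, holding w.h.p., on which
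\begin{equation}\label{eq:approx}
|\Psi^N_j(T)-\alpha|\le4\eta_N\qquad(j\ge N+w).
\end{equation}

\emph{Step 3: the intervals are nearly constant.} For each $\epsilon>0$ there is $N_0$ with the following property. Suppose that a sequence indexed by $[j-N_0,j+N_0]$ satisfies every instance of \eqref{eq:K} and \eqref{eq:approx} that involves only these indices. Then $|y_j-\tau|\le\epsilon$. If no such $N_0$ existed, a diagonal limit of counterexamples would contradict Lemma~\ref{lem:rigid}.

Only finitely many conditions are involved. By Steps 1 and 2, there is a stationary event, holding w.h.p., on which $|Y_j-\tau|\le\epsilon$ for $j\ge N_0$.

\emph{Step 4: areas.} Suppose that $Z_j\le C$ and that the last $N$ intervals are each within $\epsilon/N$ of $\tau$. Both $m_{ij}$ and $m_{ij}(\tau)$ are at most $U_{ij}$, so
\[
|S_{ij}-S_{ij}(\tau)|\le\epsilon+(V_{ij}+C)\one\{U_{ij}>N\}.
\]
Choose $N$ so that the last term has mean below $\epsilon$. By Step 3 and the LLN, there is a stationary event, holding w.h.p., on which $|Y_j-\tau|\le\epsilon$ and $|\bar S_j-\E S(\tau)|\le3\epsilon$ for large $j$.

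Off this event we use the uniformly integrable bounds $\hat Y_j$ and $\hat A_j$. By the ergodic theorem, the upper long-run averages of $|Y_j-\tau|$ and $|A_j-\tau\age_{\rm P}(\tau)|$ are almost surely at most $O(\epsilon)+o(1)$ as $n\to\infty$. Lemma~\ref{lem:area} gives $\age_{(k)}\to\age_{\rm P}(\tau)$.

\emph{The case $\alpha<\alpha_c$.} Call a type fast if all its links have mean below $\mu$. By Lemma~\ref{lem:moment}, only fast types contribute to $\alpha_c$. Their contribution to $\psi$ is continuous across $\mu$. So there is $\tau<\mu$, larger than all their means, at which this contribution exceeds $\alpha$.

Let $Q_j=(S_{(k),j}(\tau)-w\tau)^+$, where $S_{(k),j}(\tau)$ is the $k$-th smallest of the $S_{ij}(\tau)$. Then $Q_j=0$ w.h.p. The limiting fraction of fast nodes exceeds $\alpha$, so \eqref{eq:chernoff}, applied to $S_{ij}(\tau)$ at these nodes, bounds $\E Q_j^2$. Hence $\E Q_j\to0$. By \eqref{eq:path},
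\[
T_{j+w}-(j+w)\tau\le\max_{l\le j}(T_l-l\tau)+Q_j .
\]
Therefore $\limsup T_j/j\le\tau+\E Q_0<\mu$ for large $n$, and Lemma~\ref{lem:area} gives $\age_{(k)}=\infty$.
\end{proof}

\begin{corollary}\label{cor:opt}
Assume (A1)--(A3). Choose $w$ so that $\alpha^*=\psi(\tau^*)>0$, as holds for all large $w$. If $k/n\to\alpha^*$, then $\age_{(k)}\to\age^*$, so earliest $k$ is asymptotically optimal among all schedules. On the star, $w=1$ suffices and $\alpha^*>e^{-1/2}\approx0.607$.
\end{corollary}
\begin{proof}
Strict monotonicity gives $\alpha^*>\alpha_c$, and unbounded service times give $\alpha^*<1$. Now apply Theorems~\ref{thm:lower} and~\ref{thm:earliest}.

On the star, let $\Sigma_m$ be a sum of $m$ independent copies of $X$. Then $\psi(\tau)$ is the probability that the walk $\Sigma_m-m\tau$ is never positive, and $\E S(\tau)-\mu$ is the mean of its supremum. Spitzer's formulas \cite{Spitzer} state that
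\begin{align*}
\psi(\tau)&=\exp\Bigl(-\sum_{m\ge1}\frac1m\Pr[\Sigma_m>m\tau]\Bigr),\\
\E S(\tau)&=\mu+\sum_{m\ge1}\frac1m\E(\Sigma_m-m\tau)^+ .
\end{align*}
By the second formula, $\age_{\rm P}'(\tau^*)=0$ means that $\sum_m\Pr[\Sigma_m>m\tau^*]=1/2$. The first then gives $\alpha^*>e^{-1/2}$.
\end{proof}

\begin{corollary}\label{cor:exp}
On the star with shifted exponential $(\lambda,c)$ service, if $k/n\to\alpha\in(0,1)$, then
\[
\age_{(k)}\to\frac{3c}2+\frac{2-\log(1-\alpha)}{2\lambda\alpha}.
\]
Let $z\approx4.505$ be the root of $z-\log z=3$ with $z>1$. For all $\lambda$ and $c$,
\[
\alpha^*=1-\frac1z\approx0.778,\qquad\age^*=\frac{3c}2+\frac z{2\lambda}.
\]
\end{corollary}
\begin{proof}
With period $\tau$, the waiting times are those of a D/M/1 queue with period $\tau-c$. Thus $S(\tau)-c$ is exponential with rate $\lambda\alpha$, where $\alpha=\psi(\tau)$ solves $1-\alpha=e^{-\lambda\alpha(\tau-c)}$. Solving for $\tau$ and applying Theorem~\ref{thm:earliest} gives the limit. Its derivative vanishes only when $\alpha/(1-\alpha)=2-\log(1-\alpha)$. Substitute $z=1/(1-\alpha)$.
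\end{proof}

\subsection{Weighted Stopping}

For a general distribution, the source must know its shape in order to choose $\alpha^*$. The condition $\E m(\tau^*)=1/2$ in \eqref{eq:half}, however, is the same for all distributions. By \eqref{eq:lag}, the weight of node $i$ on the star is $m_{ij}+1$ while update $j$ is current. Weighted stopping therefore sends each update at the first moment when its average lag would be at most $1/2$.

\begin{theorem}\label{thm:weighted}
On the star, suppose that $X$ satisfies (A3) and $\E X^4<\infty$. Then $\age_{\rm W}\to\age^*$, so weighted stopping is asymptotically optimal among all schedules.
\end{theorem}
\begin{proof}
For $t\in\K$ define
\[
G_l(x)=\E\bigl[(m_l+1)\one\{D_l>x\}\bigr],
\]
and let $\Lambda_l(t)=G_{l-1}(t_l)=\E m_l$. Restricting the lag $m_{l-1}$ to at most $N$ gives a continuous function $\Lambda^N_l$ with $|\Lambda^N_l-\Lambda_l|\le\eta_N$ on $\K$. Thus $\Lambda_l$ is continuous. Call $t\in\K$ a solution if $\Lambda_l(t)=1/2$ for all $l$.

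\emph{Every solution has period $\tau^*$.} Update $l$ enters service at time $B_l=\max\{D_{l-1},t_l\}$. For a solution, \eqref{eq:lag} gives
\begin{align*}
\E[m_l\one\{B_l>x\}]&=G_{l-1}(\max\{x,t_l\})\\
&=\min\{G_{l-1}(x),\tfrac12\}.
\end{align*}
The service time of update $l$ is independent of $(m_l,B_l)$. Hence
\begin{equation}\label{eq:G}
G_l(x)=\E\min\{G_{l-1}(x-X),\tfrac12\}+\Pr[D_l>x].
\end{equation}

Let $t'\le t$ be two solutions with $t'_j=t_j$. Since $D_l'\le D_l$, \eqref{eq:G} shows that $H_l=(G_l'-G_l)^+$ satisfies $H_l(x)\le\E H_{l-1}(x-X)$. Iterating,
\[
H_l(x)\le\E\,G'_{l-r}(x-\Sigma_r).
\]
By \eqref{eq:K}, $x-\Sigma_r-t'_{l-r}\to\infty$ almost surely as $r\to\infty$. By \eqref{eq:dom}, $G'_l(t'_l+s)\to0$ as $s\to\infty$, uniformly in $l$. Also $G_l'\le3/2$. It follows that $H_l=0$, that is, $G'_l\le G_l$ for all $l$.

Now evaluate \eqref{eq:G} at $l=j-1$ and $x=t_j=t_j'$. The left side is $1/2$ for both solutions. Each term on the right is no larger for $t'$ than for $t$, so the corresponding terms are equal. In particular,
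\[
\Psi_j(t')=\Psi_j(t)=\Pr[m_j=0]\ge\tfrac12 .
\]
Thus Lemma~\ref{lem:strict} applies to any such pair of solutions.

The argument of Lemma~\ref{lem:rigid} now shows that both extreme increments satisfy $\E m(y^\pm)=1/2$. The lag $m(\tau)$ is nonincreasing in $\tau$, and $\Pr[m(\tau)=0]=\psi(\tau)$ is strictly increasing. So $\E m(\tau)$ is strictly decreasing, and $y^+=y^-=\tau^*$ by \eqref{eq:half}.

\emph{Passage from finite $n$.} We verify Steps 1 and 2 of the proof of Theorem~\ref{thm:earliest}. All weights are at least $1$, so at least $\lceil n/2\rceil$ nodes have acknowledged whenever a new update is sent. Lemma~\ref{lem:barrier} therefore applies with $\alpha=1/2$. Moreover $\tau_2<\tau_{1/2}\le\tau^*$, because $\psi(\tau^*)\ge1/2$.

Put $P_i=V_{i,j-1}+Z_{j-1}$. Then $S_{i,j-1}\le P_i$, and the weight of node $i$ is at most $\omega_i=1+P_i/(\tau_2-\tau_1)$. Hence
\[
Y_j\le\hat Y_j:=\inf\bigl\{x:\avg\,\omega_i\one\{P_i>x\}\le\tfrac12\bigr\}.
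\]
Markov's inequality gives $\Pr[\hat Y_j>x]\le2\E[\omega_1\one\{P_1>x\}]$. By Lemma~\ref{lem:moment} with $p=4$, the variables $P_1^3$ are uniformly integrable over large $n$. Multiplying the tail bound by $x$ and integrating shows that $\hat Y_j^2$ is uniformly integrable. So is $(\bar V_j+Z_j)^2$, and therefore so is $\hat A_j$. By the LLN, $\hat Y_j\le C$ w.h.p.\ for some constant $C\ge C_0$. This is Step 1.

For Step 2, the function
\[
x\mapsto\avg\,(m_{i,j-1}+1)\one\{D_{i,j-1}>x\}
\]
crosses the level $1/2$ at $T_j$. Restricting the lags to $m\le N$ again changes it by at most \eqref{eq:trunc}. The restricted function is a fixed linear combination of empirical frequencies. Each of the events involved is an intersection of one-sided bounds on the variables $L(m)$ and $L(m)-L(m')$, which have continuous distributions. The same grid argument gives uniform convergence, and we obtain $|\Lambda_j^N(T)-1/2|\le4\eta_N$ in place of \eqref{eq:approx}.

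Steps 3 and 4 now apply with $\tau=\tau^*$.
\end{proof}

\subsection{Earliest $k$ at Finite $n$}\label{sec:finite}

We finally treat every threshold on a star of fixed size, without assuming (A3).

\begin{theorem}\label{thm:finite}
Consider the star with $n\ge2$, where $X\ge0$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$. Almost surely, $\age_{(1)}=\infty$, and for $2\le k\le n$,
\begin{align*}
\age_{(k)}&\ge\frac{\sigma^2}{2\mu}\cdot\frac{(n-1)(n-k+1)}{n(k-1)},\\
\age_{(k)}&\le C_X\Bigl(\frac nk+\frac n{n-k+1}\Bigr),
\end{align*}
where $C_X$ depends only on the distribution of $X$.
\end{theorem}
\begin{proof}
If $k=1$, no link is ever idle, so $D_{1j}-D_{2j}$ is a nondegenerate centered random walk. Also $T_j=O(j)$. By Lemma~\ref{lem:area}, finite age would make this walk $O(\sqrt j)$, which contradicts the law of the iterated logarithm.

Let $k\ge2$ and $\beta=(k-1)/n$. In round $j$, let $W_i$ and $X_i$ be the waiting and service times of update $j$ at node $i$. A prime denotes round $j+1$, and $Y=Y_{j+1}$. Link $i$ is idle for a time $I_i=(Y-W_i-X_i)^+$, and
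\[
W_i'-I_i=W_i+X_i-Y,\qquad W_i'I_i=0 .
\]
At least $k$ of the $W_i$ vanish. At most $k-1$ of the $I_i$ are nonzero, and each is at most $Y$. Let $\var$ and $\cov$ denote empirical moments over the nodes. Taking the variance of both sides gives
\begin{multline}\label{eq:var}
\var W'-\var W+\var I+2\bar W'\bar I\\=\var X+2\cov(W,X).
\end{multline}

\emph{The mean wait.} Let $r=\lfloor k/2\rfloor$ and $\rho=r/n$. At the start of the round, form $r$ disjoint pairs of nodes with $W_i=0$. Select the node with the smaller service time from each pair, and let $\xi$ be the mean service time of the selected nodes. The variables $\xi$ are i.i.d.\ over rounds, with $g:=\mu-\E\xi=\E|X_1-X_2|/2>0$ and $\E\xi^2\le\E X^2$.

Put $d=Y-\xi-\bar I\ge-\xi$. The selected nodes have mean idle time at least $Y-\xi$. Therefore
\[
\bar I\ge\rho d,\qquad\var I\ge\rho(d^+)^2\ge\rho(d^2-\xi^2).
\]
Since $\bar W'+d=\bar W+\bar X-\xi$, it follows that
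\[
\var I+2\bar W'\bar I\ge\rho\bigl[(\bar W+\bar X-\xi)^2-(\bar W')^2-\xi^2\bigr].
\]
Let $\Phi=\var W-\rho\bar W^2$. The $k$ vanishing waits give $\var W\ge2\rho\bar W^2$, so $\Phi\ge\rho\bar W^2$. By \eqref{eq:var},
\[
\Phi'-\Phi+2\rho\bar W(\bar X-\xi)\le\var X+\rho\xi^2+2\cov(W,X).
\]
Summing over rounds $j<J$ gives
\begin{multline}\label{eq:lyap}
\rho\bar W_J^2+2\rho g\sum_{j<J}\bar W_j\\
\le J(\sigma^2+\rho\E X^2)+o(J)+\mathcal M_J,
\end{multline}
where $\mathcal M$ is a square-integrable martingale. Its predictable variation is $\langle\mathcal M\rangle_J=O(\sum_{j<J}\bar W_j^2)$, because $\var W\le n\bar W^2$.

Let $h_J=J+\sum_{j<J}\bar W_j+\max_{j\le J}\bar W_j^2$. Then $\sum_{j<J}\bar W_j^2\le h_J^{3/2}$. The martingale strong law gives
\[
\mathcal M_J=O\bigl(1+\langle\mathcal M\rangle_J^{3/5}\bigr)=O\bigl(h_J^{9/10}\bigr).
\]
By \eqref{eq:lyap}, $h_J=O(J+h_J^{9/10})$, and so $h_J=O(J)$. Every martingale with a variation of this order is therefore $o(J)$, and
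\begin{equation}\label{eq:meanwait}
\limsup_{J\to\infty}\frac1J\sum_{j<J}\bar W_j\le\frac{\sigma^2/\rho+\E X^2}{2g}.
\end{equation}
Summing \eqref{eq:var} now gives
\begin{multline}\label{eq:balance}
\sum_{j<J}(\var I+2\bar W'\bar I)+\var W_J\\=\frac{n-1}n\sigma^2J+o(J).
\end{multline}
Also $T_J=\sum_{j<J}(\bar X+\bar I)-\bar W_J$ and $\bar I\le\beta Y$, so
\begin{equation}\label{eq:speed}
\mu-o(1)\le T_J/J\le\frac\mu{1-\beta}+o(1).
\end{equation}

\emph{Lower bound.} We have
\[
\var I+2\bar W'\bar I\le\beta(Y^2+2Y\bar W')\le2\beta A_{j+1}.
\]
By \eqref{eq:meanwait}, $\var W_J$ is bounded along a subsequence. Combining \eqref{eq:balance} and \eqref{eq:speed} along it, and using \eqref{eq:area}, gives the lower bound.

\emph{Upper bound.} Let $a=Y^2/2+Y\bar W'$, so that $A_{j+1}=a+Y\bar X'\le2a+(\bar X')^2/2$. From $Y+\bar W'=\bar W+\bar X+\bar I$ we obtain
\[
a=\frac{\bar W^2-(\bar W')^2}2+\bar X\bar W+\bar I\bar W'+\bar IY+\frac{\bar X^2-\bar I^2}2 .
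\]
The first term telescopes. The long-run average of the second is $O(n/k)$ by \eqref{eq:meanwait}. That of the third is at most $\sigma^2/2$ by \eqref{eq:balance}, and that of the last is at most $\E X^2/2$.

For the fourth term, $Y\le I_i+X_i$ at the $k$ nodes with $W_i=0$. The Cauchy--Schwarz inequality gives $\var I\ge(1-\beta)\avg I_i^2$. Hence
\[
\bar IY\le\frac knY^2\le\frac{2\var I}{1-\beta}+2\avg X_i^2 .
\]
By \eqref{eq:balance}, this has long-run average $O(1/(1-\beta))$. The constants in these averages depend only on the law of $X$. Now \eqref{eq:speed} and \eqref{eq:area} complete the proof.
\end{proof}

\section{Evaluation}\label{sec:eval}

Table~\ref{tab:exp} compares Corollary~\ref{cor:exp} with the large-$n$ age under cancellation \cite[Corollary~2]{ZSY}, for a star with exponential links of rate $1$. The entries are values of the formulas, not simulation results.

\begin{table}[h]
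\centering
\caption{Limiting earliest $k$ age for $\lambda=1$ and $c=0$.}
\label{tab:exp}
\begin{tabular}{l|cccccc}
$\alpha=k/n$ & 0.1 & 0.25 & 0.5 & 0.778 & 0.9 & 0.99\\ \hline
Cancelled & 1.05 & 1.14 & 1.35 & 1.75 & 2.15 & 3.30\\
Queued & 10.53 & 4.58 & 2.69 & 2.25 & 2.39 & 3.34
\end{tabular}
\end{table}

For $c=0$, queueing multiplies the limiting age by exactly $1/\alpha$. The small thresholds that are best with cancellation thus become very costly. The minimum with queues is broad: a simple majority is about $20\%$ above it, and $\alpha=0.9$ is about $6\%$ above it.

The optimal value $2.25$ is the best D/M/1 age found in \cite{Kaul}. By Theorem~\ref{thm:lower}, feedback cannot improve on it when there are many nodes. With a single node, the optimal waiting policy of \cite{Sun} achieves about $1.90$. Serving a large group therefore costs less than $19\%$ in age. The single-node value also shows why a condition such as (A2) is needed: feedback can help on a link that all nodes share.

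For shifted exponential links with cancellation, the best threshold is $\sqrt{\lambda^2c^2+2\lambda c}-\lambda c$ \cite{ZSY}, which depends on the link parameters. So does the best period with queues. The threshold $0.778n$ requires neither parameter, and weighted stopping does not even require the family of the distribution.

\section{Conclusion and Future Work}\label{sec:conclusion}

We have studied multicast updating when old updates remain queued in the network. Under (A1)--(A3), the best periodic age is the limit of what any schedule can achieve as $n$ grows, and earliest $k$ reaches it with a suitable threshold and window. On identical direct links the optimal threshold always exceeds $60\%$ of the nodes. If the fourth moment is also finite, weighted stopping reaches the optimum without tuning.

Several questions remain open. Our limit theorems use compactness and give no rate of convergence, and they do not cover the critical value $\alpha=\alpha_c$. Assumption (A3) excludes slotted and bounded service times. The comparison \eqref{eq:G} relies on identical direct links, so we do not know whether weighted stopping is asymptotically optimal for unequal nodes. Finally, when one link serves a fixed fraction of the nodes, feedback about that link can remain useful, and we do not know the optimal policy.

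\end{document}
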